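\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\bs}{\bar\sigma}

\title{Direction and Rate of Convergence of the Support Based Algorithm for Optimization with Eigenvalue Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mengi's support based algorithm maximizes a linear function subject to a bound on the smallest eigenvalue of an analytic Hermitian matrix-valued function. Its original analysis requires simple eigenvalues, non-vanishing gradients and strict local maximizers. We drop all three requirements, and determine how the iterates approach their limit. Every bounded run converges to a Fritz John point, and the ratio of consecutive errors has a limit. Unless this limit is zero, the error is asymptotic to a fixed non-zero vector times a rational power of the objective gap. If the curvature parameter is a strict upper bound, the direction of the error converges in every case. Thus the analogue of Thom's gradient conjecture holds for the algorithm without smoothness or a constraint qualification. For polynomial data in a fixed number of variables, we also bound the length of any run by the diameter of the feasible set times a polynomial in the matrix size and the degree.
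\end{abstract}

\section{Introduction}

Let $\A:{\mathbb R}^d\to{\mathbb C}^{n\times n}$ be analytic with Hermitian values, and let $c\in{\mathbb R}^d$ be a unit vector. We study an algorithm due to Mengi \cite{Mengi13,Mengi17} for the problem
\begin{equation}\label{eq:problem}
{\rm maximize}\;\; c^T\omega \qquad {\rm subject\ to}\;\; \lambda(\omega):=\lambda_{\min}(\A(\omega))\le 0 ,
\end{equation}
whose feasible set we denote by $\F$. At $\omega_k\in\F$ the algorithm takes a unit eigenvector $v_k$ for $\lambda(\omega_k)$, and forms
\[
q_k(\omega):=\lambda(\omega_k)+s_k^T(\omega-\omega_k)+\frac{\gamma}{2}\|\omega-\omega_k\|^2,
\qquad s_k:=\big(v_k^*\,\partial_j\A(\omega_k)\,v_k\big)_{j=1}^d .
\]
The next iterate maximizes $c^T\omega$ over the ball $\{q_k\le0\}$, and the run stops if $\omega_{k+1}=\omega_k$. The constant $\gamma>0$ is chosen so that each $q_k$ is a support function, that is
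\begin{equation}\label{eq:support}
q_k(\omega)\ge\lambda(\omega)\qquad\forall\omega\in{\mathbb R}^d .
\end{equation}
Consequently all iterates are feasible. At a multiple eigenvalue we allow any choice of $v_k$.

The main theorem of \cite{Mengi13}, Theorem 3.5, concerns the convergence of $\{\omega_k\}$ for bounded $\F$. It assumes that all local maximizers are strict, and that $\lambda$ is simple with a non-zero gradient at the iterates and at the local maximizers. Theorem 4.5 there bounds the limit of the ratio of consecutive errors in terms of a projected Hessian. It takes for granted that this limit exists, as well as a limit involving the normalized errors. The journal version \cite{Mengi17} also addresses the non-smoothness of $\lambda$ in its convergence analysis. Our theorem numbers refer to the preprint \cite{Mengi13}.

We assume only (\ref{eq:support}) and that $\{\omega_k\}$ is bounded, which is automatic for bounded $\F$. We show that an infinite run converges to a Fritz John point $\omega_*$, and that
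\begin{equation}\label{eq:ratio}
\varrho:=\lim_{k\to\infty}\frac{\|\omega_{k+1}-\omega_*\|}{\|\omega_k-\omega_*\|}
\end{equation}
always exists. If $\varrho>0$, there are a rational $p\in(0,1]$ and a vector $u_*\ne0$ such that
\begin{equation}\label{eq:asym}
\omega_k-\omega_*=\big[c^T(\omega_*-\omega_k)\big]^p\,\big(u_*+o(1)\big).
\end{equation}
This is our main result, Theorem \ref{thm:main}. If $\gamma$ is a strict upper bound, the unit vectors $(\omega_k-\omega_*)/\|\omega_k-\omega_*\|$ converge also when $\varrho=0$. We do not claim that $\omega_*$ is a local maximizer. That part of \cite[Theorem 3.5]{Mengi13} can fail even under the hypotheses stated there, as an example in Section \ref{sec:cases} shows.

The algorithm is a moving balls method in the sense of Auslender, Shefi and Teboulle \cite{AST}. For smooth tame constraints, convergence of the whole sequence was proved under the Mangasarian--Fromovitz condition by Bolte and Pauwels \cite{BP}; see also \cite{YPL}, and \cite{XLP} for weakly convex constraints. Closest to our setting is the work of Liu and Pan \cite{LP} on upper-$C^2$ constraints, a class that contains $\lambda$. They obtain convergence under a bounded multiplier property and a Kurdyka--{\L}ojasiewicz hypothesis. The rates in these works are upper bounds on the error, which imply neither (\ref{eq:ratio}) nor (\ref{eq:asym}).

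For analytic gradient flows, convergence of the normalized error was conjectured by Thom and proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. Stronger non-oscillation results for flows have appeared recently \cite{NO1,NO2}, and directional convergence of gradient descent at non-degenerate critical points is analyzed in \cite{BBMS}. We borrow the plan of \cite{KMP}: find a characteristic exponent, rescale by it, and add a small power to a control function to make it monotone. The new difficulty lies in the radii of the balls, which act as step sizes and are the reciprocals of the multipliers of the subproblems. They may tend to zero, and at a multiple eigenvalue they are not determined by the position. Our control function therefore depends on the rescaled radius as well as the rescaled error. Its construction and its monotonicity (Lemmas \ref{lem:L} and \ref{lem:ascent}) are the core of the paper.

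Section \ref{sec:alg} recasts an iteration as a minimization over a fixed family of balls. Section \ref{sec:conv} proves convergence, and a uniform bound on the length of a run. The main theorem occupies Section \ref{sec:rate}, and the direction in the superlinear case is treated in Section \ref{sec:strict}. Section \ref{sec:cases} contains examples.

\section{The Algorithm as a Minimization over Balls}\label{sec:alg}

We call a set or a function \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to closed balls. It is closed under first order formulas, hence under infima, suprema and limits. We need the following classical facts \cite{vdD,vdDM}.

\begin{lemma}\label{lem:tame}
\begin{enumerate}
\item[\bf (i)] A point can be selected definably from each member of a definable family of non-empty sets.
\item[\bf (ii)] A definable subset of ${\mathbb R}$ is a finite union of points and open intervals. The domain of a definable function of one variable can be split in this way so that, on each interval, the function is $C^1$ and either constant or strictly monotone. In a definable family the number of pieces is bounded.
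\item[\bf (iii)] For small $t>0$, a definable function $f(t)$ is a convergent Laurent series in a root $t^{1/j}$ with finitely many negative powers. In particular, if $f$ is bounded, then $tf'(t)=O(t^\eta)$ for some $\eta>0$.
\item[\bf (iv)] Let $t>0$ and $\phi$ be definable functions on a set $Z$. If $t\to0$ and $\phi\to y\in[-\infty,\infty]$ along a sequence in $Z$, then $\phi\to y$ along a definable curve in $Z$ parametrized by $t\downarrow0$.
\end{enumerate}
\end{lemma}

Dividing $\A$ by $\gamma$ does not change the iterates, so we assume $\gamma=1$ except where $\gamma$ is displayed. The iteration then reads
\begin{equation}\label{eq:update}
\omega_{k+1}=\omega_k-s_k+r_{k+1}c,\qquad r_{k+1}:=\sqrt{\|s_k\|^2-2\lambda(\omega_k)} .
\end{equation}
Thus $r_{k+1}$ is the radius of the ball whose highest point is $\omega_{k+1}$. We have $2q_k=S(\,\cdot\,;\omega_{k+1},r_{k+1})$, where
\[
S(\omega;\omega_+,r_+):=\|\omega_+-\omega\|^2-2r_+c^T(\omega_+-\omega).
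\]
Fix a closed ball $\B$ containing the iterates and a bound $\bar r$ on the radii. The set
\[
W:=\{(\omega_+,r_+)\in\B\times[0,\bar r]\;|\;S(\omega;\omega_+,r_+)\ge2\lambda(\omega)\;\;\forall\omega\in\B\}
\]
is compact and definable. It contains $(\omega_k,r_k)$ for $k\ge1$ by (\ref{eq:support}).

For a triple $(\omega,\omega_+,r_+)\in\B\times W$ we write $h:=\omega_+-\omega$ and $\Delta:=c^Th$. We call the triple a \emph{step} if $\Delta>0$, the pair $(\omega_+,r_+)$ minimizes $S(\omega;\cdot)$ over $W$, and the minimum is non-positive, that is
\begin{equation}\label{eq:basic}
\|h\|^2\le2r_+\Delta .
\end{equation}
The steps form a definable set $\T$, on which $r_+>0$. Since $S(\omega_k;\omega_{k+1},r_{k+1})=2\lambda(\omega_k)\le0$, the triple $(\omega_k,\omega_{k+1},r_{k+1})$ is a step unless the run stops. We write $h_k,\Delta_k$ for its values of $h,\Delta$.

Along a differentiable curve in $\T$, minimality forces the derivative of $S$ with its first argument frozen to vanish. Hence
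\begin{equation}\label{eq:foc}
h^T\dot\omega_+=r_+c^T\dot\omega_++\Delta\,\dot r_+ .
\end{equation}

\section{Convergence}\label{sec:conv}

We start with a {\L}ojasiewicz inequality that allows for a small parameter. The proof adapts Kurdyka's selection of points of nearly minimal slope \cite{Kurdyka}.

\begin{lemma}\label{lem:KL}
Let $t>0$, $\chi\ge0$ and $L$ be definable functions on a set $Z$, and let $\zeta$ be a bounded definable vector-valued function on $Z$. Suppose that $|\dot L|\le\chi\|\dot\zeta\|$ at all but finitely many points of every definable curve in $Z$ on which $t$ is constant. Then for each $L_*\in{\mathbb R}$ there are $\theta\in[1/2,1)$ and $\eta>0$ such that
\[
|L-L_*|^\theta\le\chi+t^\eta
\]
wherever $|L-L_*|$ is sufficiently small.
\end{lemma}
\begin{proof}
Let $\mu(t,y)$ be the minimum of $1$ and the infimum of $\chi$ over the points with parameter $t$ and $L=y$. Where $\mu<1$, select definably such a point $z(t,y)$ with $\chi\le\mu+t$. The hypothesis for the curve $y\mapsto z(t,y)$ gives $1\le(\mu+t)\|\partial_y\zeta(z(t,y))\|$. By Lemma \ref{lem:tame}(ii), the coordinates of $\zeta(z(t,\cdot))$ have a bounded number of monotone pieces. Thus $\int_{L_*-1}^{L_*+1}dy/(\mu+t)$ is bounded independently of $t$.

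By Fatou's lemma, the definable function $\mu_0(y):=\lim_{t\downarrow0}\mu(t,y)$ has an integrable reciprocal near $L_*$. Its leading exponents on both sides of $L_*$ are therefore less than one. Hence there is $\theta\in[1/2,1)$ with $\mu_0(y)>|y-L_*|^\theta$ for $y\ne L_*$ near $L_*$. For such $y$, let $\tau(y)\in(0,1]$ be the largest number such that $\mu(t,y)>|y-L_*|^\theta$ for all $t<\tau(y)$. By Lemma \ref{lem:tame}(iii), $\tau(y)\ge|y-L_*|^j$ near $L_*$ for some $j\ge1$. So either $\chi\ge|L-L_*|^\theta$ or $t\ge|L-L_*|^j$, and $\eta=\theta/j$ works.
\end{proof}

The next lemma is a form of the usual summation argument for descent methods \cite{AMA}. It needs no lower bound on the step size $\delta$.

\begin{lemma}\label{lem:sum}
Let $0\le E_+<E\le1$, $\theta\in[1/2,1)$, $C\ge1$ and $0<\delta\le C$. If $\delta\vartheta^2\le C(E-E_+)$ and $E_+^\theta\le C\vartheta$, then
\[
\delta\vartheta\le\frac{2C^2}{1-\theta}\big(E^{1-\theta}-E_+^{1-\theta}\big).
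\]
\end{lemma}
\begin{proof}
If $E_+\ge E/2$, then $E^\theta\le2C\vartheta$, so $\delta\vartheta E^\theta\le2C^2(E-E_+)$. Otherwise we use $\delta\vartheta\le C\sqrt E$ to get $\delta\vartheta E^\theta\le CE\le2C(E-E_+)$. In both cases we conclude by $(1-\theta)E^{-\theta}(E-E_+)\le E^{1-\theta}-E_+^{1-\theta}$.
\end{proof}

From now on $f_k\lesssim g_k$ means that $f_k\le Cg_k$ for all large $k$ under consideration, with $C$ independent of $k$. We write $\asymp$ when this holds in both directions.

\begin{theorem}[Convergence]\label{thm:conv}
A bounded run satisfying (\ref{eq:support}) stops at, or converges to, a point $\omega_*$ satisfying the Fritz John conditions
\begin{equation}\label{eq:FJ}
\lambda(\omega_*)=0,\qquad\big(v^*\partial_j\A(\omega_*)v\big)_{j=1}^d=\alpha c
\end{equation}
for some unit null vector $v$ of $\A(\omega_*)$ and some $\alpha\ge0$. For an infinite run there is $\theta\in[1/2,1)$ such that
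\begin{equation}\label{eq:holder}
\|\omega_k-\omega_*\|\le\sum_{j\ge k}\|h_j\|\lesssim t_k^{1-\theta},\qquad t_k:=c^T(\omega_*-\omega_k).
\end{equation}
\end{theorem}
\begin{proof}
For an infinite run, $c^T\omega_k$ increases to a limit $L_*$. Put $t_k=L_*-c^T\omega_k$, and define on $\T$
\begin{equation}\label{eq:data}
L:=c^T\omega_+,\qquad\zeta:=\omega_+-r_+c,\qquad\chi:=\|h\|/r_+ .
\end{equation}
Equation (\ref{eq:foc}) says that $r_+\dot L=h^T\dot\zeta$, so $|\dot L|\le\chi\|\dot\zeta\|$. We apply Lemma \ref{lem:KL} on $\T\times(0,1)$, with the last coordinate as the parameter, and let the parameter tend to zero. This yields $t_{k+1}^\theta\le\|h_k\|/r_{k+1}$ for large $k$. By (\ref{eq:basic}), Lemma \ref{lem:sum} applies with $\delta=r_{k+1}$ and $\vartheta=\|h_k\|/r_{k+1}$. It gives $\|h_k\|\lesssim t_k^{1-\theta}-t_{k+1}^{1-\theta}$, which proves convergence and (\ref{eq:holder}).

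Finally, $2\lambda(\omega_k)=\|h_k\|^2-2r_{k+1}\Delta_k$ and $s_k=r_{k+1}c-h_k$. These identities give (\ref{eq:FJ}) if the run stops. Otherwise we pass to the limit along a subsequence on which $v_k$ and $r_{k+1}$ converge.
\end{proof}

For polynomial data the length of a run obeys a bound that does not involve $\gamma$, $c$, the starting point or any eigenvalue gap. Bounds of this kind are due to D'Acunto and Kurdyka \cite{DK} for gradient flows; see \cite{Josz} for length estimates for gradient descent.

\begin{theorem}[Uniform Length]\label{thm:length}
For each $d$ there is a constant $C_d$ with the following property. If the entries of $\A$ are polynomials of degree at most $m\ge1$, and $\F$ has finite diameter $D$, then every run satisfying (\ref{eq:support}) has
\[
\sum_k\|\omega_{k+1}-\omega_k\|\le(2nm)^{C_d}D .
\]
\end{theorem}
\begin{proof}
The balls $\{q_k\le0\}$ lie in $\F$, so we can take $\bar r=D$ and $\B$ of radius $D$. Consider the first $K$ steps of the run. Let $\T'$ be the compact set of all steps with $\Delta\ge\min_{k<K}\Delta_k$. We use (\ref{eq:data}), noting that $0<\chi\le2$ by (\ref{eq:basic}). Let $\mu(y)$ be the minimum of $\chi$ over $\T'\cap\{L=y\}$, and $z(y)$ the lexicographically least minimizer. Put $\mu(y)=2$ if this set is empty.

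Call $y$ regular if it has a neighborhood on which either $z$ is nowhere defined, or each of $\mu$ and the coordinates of $\zeta\circ z$ is defined, continuous, and constant or strictly monotone. The number $\ell$ of irregular points is finite. Where $z$ is defined we have $1/\mu\le\|(\zeta\circ z)'\|$ with finitely many exceptions, and $\zeta$ ranges in a ball of radius $2D$. Therefore, on $[c^T\omega_0,c^T\omega_K]$,
\[
\int\frac{dy}{\mu}\le\frac D2+4d(\ell+1)D,\qquad{\rm Var}(\mu)\le6(\ell+1).
\]
Let $I_k=[c^T\omega_k,c^T\omega_{k+1}]$ and $\chi_k=\|h_k\|/r_{k+1}$, so that $\mu\le\chi_k$ at the right end of $I_k$. If $\mu\le2\chi_k$ throughout $I_k$, then (\ref{eq:basic}) gives $\|h_k\|\le2\Delta_k/\chi_k\le4\int_{I_k}dy/\mu$. Otherwise $\|h_k\|\le D\chi_k\le D\,{\rm Var}_{I_k}(\mu)$. Summing, $\sum_{k<K}\|h_k\|\le24d(\ell+1)D$.

Now $\lambda(\omega)$ is the least root $\xi$ of $\det(\A(\omega)-\xi I)$, a real polynomial in $(\omega,\xi)$ of degree at most $nm$. The irregular points are thus described by a first order formula in which the numbers of variables and polynomials depend only on $d$, and the degrees are $O(nm)$. By quantifier elimination \cite[Chapter 14]{BPR}, such a formula is equivalent to a quantifier-free one in which the number and the degrees of the polynomials are at most $(2nm)^{C}$, with $C$ depending only on $d$. Each irregular point is a root of a non-zero polynomial among these, so $\ell\le(2nm)^{2C}$.
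\end{proof}

\section{A Rescaled View: Direction and Rate of Convergence}\label{sec:rate}

In this section the run is bounded and infinite, and we place the origin at $\omega_*$. We write $t:=-c^T\omega$, and $N:=\|\omega\|^2+2rt$ for $(\omega,r)\in W$, with subscripts $k$ and $+$ as appropriate. Note that $0<t_k\le\|\omega_k\|$ and $\Delta=t-t_+$.

We first compare consecutive iterates. Part (i) below is a form of the strong semismoothness of eigenvalues \cite{SS}.

\begin{lemma}\label{lem:compare}
We have {\bf (i)} $N_{k+1}\lesssim\|\omega_k\|^2$, and {\bf (ii)} $N_k\lesssim\|\omega_{k+1}\|^2+r_{k+1}t_k$.
\end{lemma}
\begin{proof}
(i) By Taylor's theorem, $N_{k+1}=2q_k(0)=2v_k^*\A(0)v_k+O(\|\omega_k\|^2)$. Since $\lambda(0)=0$,
\[
\|\A(0)v_k\|\le|\lambda(\omega_k)|+\|\A(0)-\A(\omega_k)\|\lesssim\|\omega_k\| .
\]
Diagonalizing $\A(0)$ shows that $v_k^*\A(0)v_k\lesssim\|\A(0)v_k\|^2$.

(ii) We claim that every $(\omega,r)\in W$ with $t>0$ small and $r\ge t$ satisfies
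\begin{equation}\label{eq:half}
\min_WS(\omega;\cdot)\le5\|\omega\|^2-rt/3 .
\end{equation}
Otherwise there is a definable curve $(\omega(t),r(t))$ of counterexamples. Both $\|\omega(t)\|$ and $r(t)$ lie between $t$ and a constant, so their leading exponents are in $[0,1]$. Hence $\|\omega(t/2)\|\le(1+o(1))\|\omega(t)\|$ and $r(t/2)\ge(1/2-o(1))r(t)$. The point $(\omega(t/2),r(t/2))\in W$ then verifies (\ref{eq:half}), a contradiction.

At $\omega_k$ the minimum in (\ref{eq:half}) is at least $-2r_{k+1}t_k$. Thus $r_kt_k\le15\|\omega_k\|^2+6r_{k+1}t_k$, an inequality that is trivial if $r_k<t_k$. Moreover $\|\omega_k\|^2\le2\|\omega_{k+1}\|^2+4r_{k+1}t_k$ by (\ref{eq:basic}).
\end{proof}

Next we find the exponent by which to rescale.

\begin{lemma}\label{lem:exponent}
There is a rational $p\in(0,1]$ such that $N_k\asymp t_k^{2p}$ along a subsequence.
\end{lemma}
\begin{proof}
We first show that, for some $\epsilon>0$, infinitely many steps of the run satisfy
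\begin{equation}\label{eq:effective}
r_+t\,t_+\ge\epsilon N_+\Delta .
\end{equation}
Suppose not. Then $r_{k+1}t_{k+1}/N_{k+1}=o(\Delta_k/t_k)$, and in particular $N_{k+1}\sim\|\omega_{k+1}\|^2$. Put $\tau_k=\sqrt{t_k/t_{k+1}}>1$. Since $\Delta_k/\sqrt{t_kt_{k+1}}\le2(\tau_k-1)$, inequality (\ref{eq:basic}) gives
\[
\|h_k\|/\|\omega_{k+1}\|=o(\tau_k-1).
\]
So eventually $\|\omega_k\|\le\frac12(1+\tau_k)\|\omega_{k+1}\|$, and each step multiplies $\|\omega_k\|/\sqrt{t_k}$ by at least $1+\frac{\tau_k-1}{\tau_k+1}$. The product of these factors diverges, because $\prod\tau_k=\infty$. Hence $t_k=o(\|\omega_k\|^2)$, and (\ref{eq:basic}) gives $\|h_k\|=o(\|\omega_k\|)$. Combining the two estimates,
\[
\log\frac{\|\omega_k\|}{\|\omega_{k+1}\|}\le\frac{\|h_k\|}{\|\omega_{k+1}\|}=o(\min\{1,\tau_k-1\})=o(\log\tau_k).
\]
Summation yields $\log(1/\|\omega_k\|)=o(\log(1/t_k))$, contradicting (\ref{eq:holder}).

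Let $\T_1$ be the definable set of steps that satisfy $t_+>0$, (\ref{eq:effective}) and $\|\omega_+\|\le Ct_+^{1-\theta}$, with $C,\theta$ from (\ref{eq:holder}). Consider a definable curve in $\T_1$ parametrized by $t_+\downarrow0$. On it $t_+^2\le N_+=O(t_+^{2-2\theta})$, so $N_+/t_+^{2p}$ has a finite positive limit for a rational $p\in[1-\theta,1]$ depending on the curve. The functions $\omega_+/t_+^p$ and $r_+t_+^{1-2p}$ are bounded. With a dot denoting $t_+\,d/dt_+$, Lemma \ref{lem:tame}(iii) gives
\[
\dot\omega_+=p\,\omega_++o(\sqrt{N_+}),\qquad\dot r_+=(2p-1)r_++o(N_+/t_+),
\]
while $c^T\dot\omega_+=-t_+$. Substituting in (\ref{eq:foc}),
\[
p\,(2r_+\Delta-h^T\omega_+)=r_+t+o\big(\|h\|\sqrt{N_+}+N_+\Delta/t_+\big).
\]
By (\ref{eq:effective}) and (\ref{eq:basic}), $N_+\Delta/t_+\le r_+t/\epsilon$ and $\|h\|^2N_+\le2(r_+t)^2/\epsilon$. Therefore the definable function
\[
\phi:=(2r_+\Delta-h^T\omega_+)/(r_+t)
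\]
tends to $1/p$ along the curve.

By Lemma \ref{lem:tame}(iv), all cluster values of $\phi$ on $\T_1$ as $t_+\to0$ are finite and rational. They form a definable set, so there are finitely many. Choose one, $1/p$, that is a cluster value along the steps of the run in $\T_1$. Let $\T_2$ be the part of $\T_1$ where $\phi$ lies in a closed neighborhood of $1/p$ containing no other cluster value. Every definable curve in $\T_2$ with $t_+\downarrow0$ has the exponent $p$. By Lemma \ref{lem:tame}(iv) again, neither $0$ nor $\infty$ is a cluster value of $N_+/t_+^{2p}$ on $\T_2$ as $t_+\to0$. Since $\T_2$ contains infinitely many steps of the run, the result follows.
\end{proof}

Fix this $p$, and let $\nu:=\max\{2,1/p\}$. For $t>0$ we introduce the variables
\[
u:=\omega/t^p,\qquad U:=\|u\|^2,\qquad R:=\nu\,r\,t^{1-2p},\qquad M:=U+R,\qquad\kappa:=R/M ,
\]
so that $M_k\asymp N_k/t_k^{2p}$. For $0<t_+<t$, put $\sigma:=(t_+/t)^p$ and $\delta:=1-t_+/t$. Then $p\delta\le1-\sigma\le\delta$, and
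\begin{equation}\label{eq:scaled}
t^{-2p}S(\omega;\omega_+,r_+)=\|u-\sigma u_+\|^2-\hat b(\sigma)R_+,\qquad\hat b(\sigma):=\tfrac2\nu\big(\sigma^{2-1/p}-\sigma^2\big).
\end{equation}
We also define
\[
a:=\max\{0,2-1/p\}\in[0,1],\qquad b(\sigma):=\sigma^a-\sigma^2,\qquad w(\sigma):=\frac{\sigma(1-\sigma)}{b(\sigma)} .
\]
If $p\ge1/2$, then $\hat b=b$. If $p<1/2$, then
\begin{equation}\label{eq:smallp}
R_k\lesssim t_k^{1-2p},\qquad\hat b(\sigma)-b(\sigma)=O\big((1-\sigma)^2\big)\;\;\mbox{for $\sigma$ bounded away from }0 .
\end{equation}

The function $w$ is analytic on $(0,1]$, and equals $\sigma/(1+\sigma)$ when $a=0$. It is the slope of the chord of the concave function $\tau\mapsto\tau^{1/(2-a)}$ between $1$ and $\sigma^{a-2}$. Hence it is non-decreasing, and $0<w\le1$ on $(0,1]$.

If $(u_+,R_+)=(u,R)$ and $\hat b$ is replaced by $b$, the right-hand side of (\ref{eq:scaled}) becomes
\[
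J(\sigma):=U(1-\sigma)^2-R\,b(\sigma),
\]
which satisfies $J''\ge2M$ and $J(1)=0$. Its minimizer $\bs=\bs(\kappa)$ solves
\begin{equation}\label{eq:sbar}
J'(\sigma)/(2M)=\sigma-1+\kappa-\tfrac12a\kappa\,\sigma^{a-1}=0 .
\end{equation}
For $a=0$ we have $\bs=1-\kappa$. For $a>0$ and $\kappa\in[0,1]$, the expression in (\ref{eq:sbar}) is negative near $\sigma=0$, is non-negative at $\sigma=1$, and has $\sigma$-derivative at least one. It thus has a unique root in $(0,1]$, at which its $\kappa$-derivative is $(1-\bs)/\kappa\ge0$ for $\kappa>0$. In all cases $\bs$ is analytic and non-increasing on $[0,1]$, with $\bs\ge1-\kappa$, and $\bs<1$ for $\kappa>0$. It is bounded away from zero if $a>0$.

We can now construct the control function.

\begin{lemma}\label{lem:L}
On $\{U,R\ge0\}\setminus\{0\}$ there is a convex, definable, $C^1$ function $\LL(U,R)$ such that $\LL/M$ and $\partial_R\LL$ lie between positive constants, and
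\[
\partial_U\LL=w(\bs(\kappa))\,\partial_R\LL .
\]
\end{lemma}
\begin{proof}
The function $\Omega(\kappa):=w(\bs(\kappa))$ is analytic and non-increasing on $[0,1]$, and $Q(\kappa):=\kappa+(1-\kappa)\Omega(\kappa)$ is positive there. Set
\[
\LL:=M\,g(\kappa),\qquad g(\kappa):=\exp\int_0^\kappa\frac{1-\Omega}{Q} .
\]
As $g$ is analytic on $[0,1]$, $\LL$ is definable. Using $Q+(1-\kappa)(1-\Omega)=1$, we compute
\[
\partial_R\LL=g+(1-\kappa)g'=\frac gQ,\qquad\partial_U\LL=g-\kappa g'=\frac{\Omega g}{Q},\qquad g''=-\frac{\Omega'g}{Q^2}\ge0 .
\]
Thus $\LL=Mg(R/M)$ is the perspective of a convex function, and is convex.
\end{proof}

For instance, $\LL=U+R$ when $p=1$, and $\LL=(U+R)e^{R/(U+R)}$ when $p\le1/2$. To show that $\LL_k:=\LL(U_k,R_k)$ is almost increasing, we compare the ball chosen by the algorithm with a nearly rescaled copy of the previous ball. The copy is supplied by the next lemma, which is related to the desingularization of tame sweeping processes \cite{DD}.

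\begin{lemma}\label{lem:transport}
Let $X_t$, $t>0$, be a definable family of subsets of a bounded set. There is $\eta>0$ such that, for all small $t$, all $x\in X_t$ and all $\tilde t\in(0,t)$, some $\tilde x\in X_{\tilde t}$ satisfies $\|\tilde x-x\|\le t^\eta(1-\tilde t/t)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:tame}(ii) we may assume that $X_t\ne\emptyset$ for all small $t$. Let $f(t)$ be the minimum of $1$ and the supremum of ${\rm dist}(x,X_{\tilde t})/(1-\tilde t/t)$ over $x\in X_t$ and $\tilde t\in(0,t)$. By Lemma \ref{lem:tame}(iii) it suffices to show that $f(t)\to0$. If not, we can select definably $x(t)$ and $\tilde t(t)$ for which the quotient exceeds a fixed positive number. But $x'(t)=O(t^{\beta-1})$ for some $\beta\in(0,1]$, so
\[
{\rm dist}(x(t),X_{\tilde t})\le\|x(t)-x(\tilde t)\|\le C(t^\beta-\tilde t^{\,\beta})\le Ct^\beta(1-\tilde t/t),
\]
a contradiction.
\end{proof}

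Below, $\sigma_k$ and $\delta_k$ refer to the step from $\omega_k$ to $\omega_{k+1}$, and $\bs_k:=\bs(\kappa_k)$.

\begin{lemma}\label{lem:ascent}
For each $H>1$ there are $C>0$ and $\eta\in(0,1]$ such that the following hold for all large $k$ with $\LL_k\ge1/H$ and $\LL_{k+1}\le H$:
\begin{enumerate}
\item[\bf (i)] $M_k\asymp1$ and $b(\sigma_k)\asymp\hat b(\sigma_k)\asymp\delta_k$; moreover $\sigma_k\gtrsim1$ unless $p=1/2$;
\item[\bf (ii)] $G_k:=\LL_{k+1}-\LL_k+Ct_k^\eta\delta_k\ge0$;
\item[\bf (iii)] if also $\|u_k\|\ge\epsilon>0$, then, with a constant depending on $\epsilon$,
\[
G_k\gtrsim\|u_{k+1}-u_k\|^2/\delta_k+(\sigma_k-\bs_k)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $k$, and write $+$ for $k+1$.

(i) Lemma \ref{lem:compare}(ii) gives $1\lesssim M\lesssim\sigma^2U_++r_+t^{1-2p}$. The last term equals $\sigma^aR_+/2$ if $p\ge1/2$, and tends to zero if $p<1/2$. Since $M_+\lesssim1$, we get $M\asymp1$, and $\sigma\gtrsim1$ for $p\ne1/2$. The estimates of $b$ and $\hat b$ follow from their definitions.

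(ii) Abbreviate $b=b(\sigma)$, $\bar b=b(\bs)$, $\bar w=w(\bs)$ and $\Psi=-J(\bs)$. As $U,R>0$, we have $0<\bs<1$, and $\bar b\asymp1-\bs$. From $J''\ge2M$ and $\bar b\le2(1-\bs)$ we obtain
\begin{equation}\label{eq:psi}
\Psi\ge M(1-\bs)^2\ge M\bar b^2/4 .
\end{equation}
Let $X_t$ consist of the pairs $(u,R)$ that come from points of $W$ with $-c^T\omega=t$ and obey the upper bound on $M$ found in (i). Lemma \ref{lem:transport} provides a point of $W$ at $\tilde t=\bs^{1/p}t$ whose rescaled coordinates are within $O(t^\eta(1-\bs))$ of $(u,R)$. We decrease $\eta$ so that $\eta\le1$, and $\eta\le1-2p$ if $p<1/2$. Since $(\omega_+,r_+)$ minimizes $S(\omega;\cdot)$ over $W$, comparison with this point in (\ref{eq:scaled}) gives
\begin{equation}\label{eq:competitor}
\|u-\sigma u_+\|^2-bR_+\le-\Psi+O\big(t^\eta(b^2+\bar b^2)\big).
\end{equation}
For $p<1/2$ we have used (\ref{eq:smallp}) to replace $\hat b$ by $b$, noting that $\bs=1-\kappa\to1$.

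Put $e:=\sigma^2+\bar wb$. Completing the square,
\[
\|u-\sigma u_+\|^2+\bar wbU_+=e\Big\|u_+-\frac\sigma eu\Big\|^2+\frac{\bar wbU}{e},
\]
so (\ref{eq:competitor}) becomes
\begin{equation}\label{eq:square}
R_++\bar wU_+\ge\frac eb\Big\|u_+-\frac\sigma eu\Big\|^2+\frac{\bar wU}{e}+\frac\Psi b-O\Big(t^\eta\,\frac{b^2+\bar b^2}{b}\Big).
\end{equation}
We expand $1/e$ about $\bs$ and $1/b$ about $\bar b$ by the identity
\[
\frac1x=\frac1{x_0}-\frac{x-x_0}{x_0^2}+\frac{(x-x_0)^2}{x\,x_0^2}.
\]
Because $\bar w\bar b=\bs(1-\bs)$, the constant terms add up to $\bar wU/\bs+\Psi/\bar b=R+\bar wU$. For the same reason $e-\bs=\sigma^2-\bs^2+\bar w(b-\bar b)$. Using also $J'(\bs)=0$, that is $2U(1-\bs)=-Rb'(\bs)$, the linear terms add up to
\[
-\frac{\bar wU}{\bs^2}(e-\bs)-\frac{\Psi}{\bar b^2}(b-\bar b)
=-\frac R{\bar b}\Big[b-\bar b-\frac{b'(\bs)}{2\bs}(\sigma^2-\bs^2)\Big].
\]
This is non-negative, since $b$ is a concave function of $\sigma^2$. In the error term of (\ref{eq:square}) we use $\bar b^2\le2b^2+2(b-\bar b)^2$, and absorb the second part by means of (\ref{eq:psi}). For large $k$ we arrive at
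\begin{multline}\label{eq:key}
(R_+-R)+\bar w(U_+-U)+C_1t^\eta b\\
\ge\frac eb\Big\|u_+-\frac\sigma eu\Big\|^2+\frac{\bar wU}{e\,\bs^2}(e-\bs)^2+\frac{M}{8b}(b-\bar b)^2 .
\end{multline}
By Lemma \ref{lem:L},
\[
\LL_+-\LL\ge\partial_R\LL(U,R)\,\big[(R_+-R)+\bar w(U_+-U)\big].
\]
So, for a suitable $C$, the quantity $G_k$ is at least a positive constant times the right-hand side of (\ref{eq:key}).

(iii) If $\|u\|\ge\epsilon$, then $\bs\ge U/M\gtrsim1$ and $\bar w\gtrsim1$. Hence $e=(1-\bar w)\sigma^2+\bar w\sigma^a\asymp1$. Since $b\le1$ and
\[
\bs|\sigma-\bs|\le|\sigma^2-\bs^2|\le|e-\bs|+|b-\bar b|,
\]
the last two terms in (\ref{eq:key}) give $(\sigma-\bs)^2\lesssim G_k$. Next, $e-\sigma=b\,[w(\bs)-w(\sigma)]$, and $w$ is Lipschitz on the range in question. Therefore
\[
\|u_+-u\|\lesssim\|u_+-(\sigma/e)u\|+b\,|\sigma-\bs| ,
\]
and $\|u_+-u\|^2/b\lesssim G_k$ follows.
\end{proof}

\begin{lemma}\label{lem:limit}
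The sequence $\{\LL_k\}$ has a limit $\LL_*\in(0,\infty)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:exponent} there is $H$ such that $\LL_k\in[2/H,H/2]$ infinitely often. Let $\hat\LL_k=\min\{\LL_k,H\}$. For large $k$ with $\LL_k\ge1/H$ we have
\[
\hat\LL_{k+1}\ge\hat\LL_k-Ct_k^\eta\delta_k .
\]
This is trivial if $\LL_{k+1}>H$, and follows from Lemma \ref{lem:ascent}(ii) otherwise. The errors are summable, since $\eta\,t_k^\eta\delta_k\le t_k^\eta-t_{k+1}^\eta$. Starting from a sufficiently late index with $\LL_k\ge2/H$, induction shows that $\hat\LL_k\ge1/H$ from then on. Thus $\{\hat\LL_k\}$ is bounded and increasing up to summable errors, and converges. Its limit lies in $[2/H,H/2]$, so eventually $\hat\LL_k=\LL_k$.
\end{proof}

We are ready for the main result, which we state without the translation of the origin.

\begin{theorem}[Direction and Rate of Convergence]\label{thm:main}
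Let $\{\omega_k\}$ be an infinite bounded run satisfying (\ref{eq:support}), let $\omega_*$ be its limit, and let $t_k=c^T(\omega_*-\omega_k)$. Then the limit $\varrho\in[0,1]$ in (\ref{eq:ratio}) exists. There is a rational $p\in(0,1]$ such that $t_{k+1}/t_k\to\varrho^{1/p}$, and $u_k=(\omega_k-\omega_*)/t_k^p$ converges to a vector $u_*$. Exactly one of the following holds:
\begin{enumerate}
\item[\bf (1)] $\varrho=0$, $u_*=0$, $p=1/2$, and $s_k$ converges to a positive multiple of $c$;
\item[\bf (2)] $\varrho>0$, $u_*\ne0$, and $\sum_k\|u_{k+1}-u_k\|<\infty$. In particular the unit vectors $(\omega_k-\omega_*)/\|\omega_k-\omega_*\|$ form a convergent sequence of finite length.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:limit}, Lemma \ref{lem:ascent} applies to all large $k$ for a fixed $H$. The mean value theorem and Lemma \ref{lem:L} give
\begin{equation}\label{eq:R}
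|R_j-R_k|\lesssim|\LL_j-\LL_k|+\|u_j-u_k\| .
\end{equation}
So $\{R_k\}$ converges whenever $\{u_k\}$ does.

Suppose first that $u_k\to0$. Lemma \ref{lem:compare}(i) reads $\sigma_k^2M_{k+1}\lesssim U_k$, so $\sigma_k\lesssim\|u_k\|\to0$. This forces $p=1/2$ by Lemma \ref{lem:ascent}(i). Moreover
\[
\|\omega_{k+1}\|/\|\omega_k\|=\sigma_k\|u_{k+1}\|/\|u_k\|\lesssim\|u_{k+1}\|\to0 .
\]
As $M_k\asymp1$, the limit of $r_k=R_k/2$ is positive. Case (1) follows from $s_k=r_{k+1}c-h_k$.

Suppose now that $\|u_k\|\ge2\epsilon>0$ infinitely often. Let $Z$ be the set of steps with $t_+>0$ and $L:=\LL(U_+,R_+)\le H$. Along a curve in $Z$ with $t_+$ constant, (\ref{eq:foc}) becomes $\hat b(\sigma)\dot R_+=2\sigma(\sigma u_+-u)^T\dot u_+$, or equivalently
\[
\hat b(\sigma)\dot R_++\sigma(1-\sigma)\dot U_+=2\sigma(u_+-u)^T\dot u_+ .
\]
On the other hand $\dot L=\partial_R\LL\cdot[\dot R_++w(\bs(\kappa_+))\dot U_+]$. Hence $|\dot L|\le\chi\|\dot u_+\|$, where
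\[
\chi:=C_2\left(\frac{\|u_+-u\|}{\hat b(\sigma)}+\Big|w(\bs(\kappa_+))-\frac{\sigma(1-\sigma)}{\hat b(\sigma)}\Big|\right)
\]
for a constant $C_2$. Lemma \ref{lem:KL}, with the parameter $t_+$ and $\zeta=u_+$, yields $\theta\in[1/2,1)$ and $\eta_1>0$ such that
\begin{equation}\label{eq:KL2}
|\LL_{k+1}-\LL_*|^\theta\le\chi_k+t_k^{\eta_1}
\end{equation}
for large $k$, where $\chi_k$ is the value of $\chi$ at the $k$th step.

Fix $0<\beta<\min\{\eta,\eta_1\}$ and let $E_k:=\LL_*-\LL_k+t_k^\beta$. Since $t_k^\beta-t_{k+1}^\beta\ge\beta t_k^\beta\delta_k$, for all large $k$ we have
\begin{equation}\label{eq:E}
E_k-E_{k+1}\ge G_k+\tfrac\beta2t_k^\beta\delta_k\ge|\LL_{k+1}-\LL_k| .
\end{equation}
Thus $E_k$ eventually decreases strictly to zero. Define $\vartheta_k>0$ by $\delta_k\vartheta_k^2=E_k-E_{k+1}$.

Consider the large $k$ with $\|u_k\|\ge\epsilon$. By (\ref{eq:E}) and Lemma \ref{lem:ascent}(iii),
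\begin{equation}\label{eq:control}
\frac{\|u_{k+1}-u_k\|}{\delta_k}+|\sigma_k-\bs_k|+t_k^{\beta/2}+|\LL_{k+1}-\LL_k|\lesssim\vartheta_k .
\end{equation}
With (\ref{eq:R}) this gives $|\kappa_{k+1}-\kappa_k|\lesssim\vartheta_k$, and then $|w(\bs_{k+1})-w(\sigma_k)|\lesssim\vartheta_k$. The difference between $w(\sigma_k)$ and $\sigma_k(1-\sigma_k)/\hat b(\sigma_k)$ vanishes for $p\ge1/2$. For $p<1/2$ it is $O(1-\sigma_k)$ by (\ref{eq:smallp}), and
\[
1-\sigma_k\le|\sigma_k-\bs_k|+\kappa_k\lesssim\vartheta_k+t_k^\eta\lesssim\vartheta_k .
\]
Altogether $\chi_k\lesssim\vartheta_k$, so (\ref{eq:KL2}) implies $E_{k+1}^\theta\le\chi_k+t_k^{\eta_1}+t_k^{\beta\theta}\lesssim\vartheta_k$. Lemma \ref{lem:sum} and (\ref{eq:control}) now give
\begin{equation}\label{eq:tele}
\|u_{k+1}-u_k\|\le C_3\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big)
\end{equation}
for all large $k$ with $\|u_k\|\ge\epsilon$.

Choose a large $k_0$ with $\|u_{k_0}\|\ge2\epsilon$ and $C_3E_{k_0}^{1-\theta}<\epsilon$. By induction, $\|u_k\|\ge\epsilon$ and (\ref{eq:tele}) hold for all $k\ge k_0$. So $\{u_k\}$ has finite length and a limit $u_*\ne0$. By (\ref{eq:R}), $\kappa_k$ tends to some $\kappa_*<1$. As $G_k\to0$, Lemma \ref{lem:ascent}(iii) shows that $\sigma_k\to\bs(\kappa_*)\ge1-\kappa_*>0$. Finally, the ratio of consecutive errors is $\sigma_k\|u_{k+1}\|/\|u_k\|$, and $t_{k+1}/t_k=\sigma_k^{1/p}$. Case (2) holds with $\varrho=\bs(\kappa_*)$.
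\end{proof}

The proof also identifies $\varrho$. Part (ii) below needs no Hessian, and remains valid at a multiple eigenvalue. Part (iv) replaces the interval in \cite[Theorem 4.5]{Mengi13} with at most $d-1$ values.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:main} the following hold:
\begin{enumerate}
\item[\bf (i)] If $p<1/2$, then $\varrho=1$;
\item[\bf (ii)] If $p=1/2$, then $s_k$ has a limit $s_*$, and $\varrho=\gamma\|u_*\|^2/(\gamma\|u_*\|^2+2\|s_*\|)$;
\item[\bf (iii)] If $p>1/2$, then $s_k\to0$;
\item[\bf (iv)] Suppose that $\lambda(\omega_*)$ is simple, $\nabla\lambda(\omega_*)\ne0$ and $\varrho>0$. Let the columns of $V$ be an orthonormal basis of $c^\perp$. Then $c^Tu_*=0$, and $V^Tu_*$ is an eigenvector of $V^T\nabla^2\lambda(\omega_*)V$ with the eigenvalue $\gamma(1-\varrho)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\gamma=1$ and $\omega_*=0$. For $p\le1/2$ we have $\varrho=1-\lim\kappa_k$ in both cases of the theorem. Parts (i)--(iii) then follow from $R_k=\nu r_kt_k^{1-2p}$, the convergence of $R_k$, and $s_k=r_{k+1}c+o(1)$. In (iv), part (iii) gives $p\le1/2$, so $c^Tu_k=-t_k^{1-p}\to0$. Also $V^T\nabla\lambda(0)=0$ by (\ref{eq:FJ}), so (\ref{eq:update}) yields
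\[
V^T\omega_{k+1}=V^T\omega_k-V^T\nabla^2\lambda(0)\,\omega_k+o(\|\omega_k\|).
\]
We divide by $t_k^p$ and pass to the limit.
\end{proof}

\section{Strict Upper Bounds on Second Derivatives}\label{sec:strict}

Condition (\ref{eq:support}) holds for every choice of eigenvectors if $\lambda-\frac\gamma2\|\cdot\|^2$ is concave, because the smooth function $v_k^*\A(\cdot)v_k$ touches $\lambda$ from above at $\omega_k$. This concavity holds when $\gamma$ bounds the largest eigenvalue of the block matrix $[\partial_i\partial_j\A(\omega)]$ for all $\omega$, which is the bound in \cite[Theorem 5.1]{Mengi13}. Indeed $\lambda-\frac\gamma2\|\cdot\|^2$ is then the minimum of the concave functions $v^*\A(\cdot)v-\frac\gamma2\|\cdot\|^2$ over unit vectors $v$.

We call $\gamma$ a \emph{strict upper bound} if $\lambda-\frac{\gamma_0}2\|\cdot\|^2$ is concave for some $\gamma_0<\gamma$. Any increase of a bound as above makes it strict.

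\begin{theorem}\label{thm:strict}
If $\gamma$ is a strict upper bound, then $(\omega_k-\omega_*)/\|\omega_k-\omega_*\|$ converges for every infinite bounded run.
\end{theorem}
\begin{proof}
Take $\gamma=1$ and $\omega_*=0$. Only case (1) of Theorem \ref{thm:main} needs attention. There $\|\omega_{k+1}\|=o(\|\omega_k\|)$, and $r_k$ has a limit $r_*$. The function $f=\frac12\|\cdot\|^2-\lambda$ is strongly convex with modulus $\alpha=1-\gamma_0$. By (\ref{eq:support}) and (\ref{eq:update}), $\omega_{k+1}-r_{k+1}c$ is a subgradient of $f$ at $\omega_k$. In the limit, $-r_*c$ is a subgradient at $0$. Strong monotonicity gives
\[
\omega_{k+1}^T\omega_k+(r_{k+1}-r_*)t_k\ge\alpha\|\omega_k\|^2 ,
\]
so $r_{k+1}>r_*$ for large $k$.

Let $\Gamma(r)$ be the minimizer of $f(\omega)+rc^T\omega$ over $\B$; it is a definable function of $r$. The point $\omega_k$ minimizes $f(\omega)+(r_{k+1}c-\omega_{k+1})^T\omega$ over $\B$. By strong convexity,
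\[
\|\omega_k-\Gamma(r_{k+1})\|\le\|\omega_{k+1}\|/\alpha=o(\|\omega_k\|).
\]
In particular $\Gamma(r_{k+1})\ne0$ for large $k$. By Lemma \ref{lem:tame}(iii), $\Gamma(r)/\|\Gamma(r)\|$ has a limit as $r\downarrow r_*$, and $\omega_k/\|\omega_k\|$ has the same limit.
\end{proof}

\section{Case Studies}\label{sec:cases}

In this section $d=2$ and $\omega=(x,y)$.

\medskip\noindent
\textbf{Pseudospectral Abscissa:} Given $A\in{\mathbb C}^{n\times n}$ and $\epsilon>0$, take $c=(1,0)$ and
\[
\A(\omega)=(A-(x+iy)I)^*(A-(x+iy)I)-\epsilon^2I
\]
as in \cite{Mengi13}. Then $\F$ is the $\epsilon$-pseudospectrum of $A$. Since $\A(\omega)-\|\omega\|^2I$ is affine, $\gamma=2$ satisfies (\ref{eq:support}), and every $\gamma>2$ is strict. Our results apply to every $A$, every $\epsilon$ and every starting point in $\F$, whatever the multiplicities of the singular values. The run has length at most $(4n)^{C_2}\,{\rm diam}\,\F$, with the absolute constant $C_2$ of Theorem \ref{thm:length}. If it is infinite, its error ratio converges, and for $\gamma>2$ so does the direction of the error.

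\medskip\noindent
\textbf{Every Rational Exponent Occurs:} For integers $1\le i\le j$, take $n=1$, $c=(-1,0)$ and
\[
\lambda(x,y)=\frac{(x^i-y^j)(x^i-2y^j)}{(1+x^2+y^2)^j}.
\]
The Hessian is bounded, so a suitable $\gamma$ exists. Start at a feasible point with $x>0$. The set $\F$ meets each axis only at the origin, so no disc of positive radius in $\F$ meets the line $x=0$. Thus the iterates satisfy $0<x_k\le x_0$ and $x_k^i/2\le y_k^j\le x_k^i$. At the zeros of $\lambda$ with $x>0$ we have $\partial_y\lambda\ne0$, so (\ref{eq:FJ}) fails there. By Theorem \ref{thm:conv} the run is infinite and converges to the origin, with $\|\omega_k\|\asymp t_k^{i/j}$. As $\nabla\lambda(0)=0$, case (2) of Theorem \ref{thm:main} holds, and $p=i/j$. Hence the range of exponents cannot be reduced. In these examples the multipliers $1/r_k$ tend to infinity.

\medskip\noindent
\textbf{The Limit Need Not Be a Local Maximizer:} Take $c=(1,0)$, $\gamma=2$ and
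\[
\A(\omega)=\begin{bmatrix}\|\omega\|^2+2y&1\\1&\|\omega\|^2-2y\end{bmatrix},\qquad\lambda(\omega)=x^2+y^2-\sqrt{1+4y^2}.
\]
The eigenvalue is always simple, and $\F$ is bounded. The local maximizers are $(\sqrt5/2,\pm\sqrt3/2)$; both are strict, and $\nabla\lambda\ne0$ whenever $x\ne0$. From $\omega_0=(1/2,0)$ we get $q_0=q_1=x^2+y^2-1$, so the run stops at $(1,0)$. This point is not a local maximizer, since $\sqrt{1+4y^2}-y^2>1$ for small $y\ne0$. Yet all hypotheses of \cite[Theorem 3.5]{Mengi13} hold. The discrepancy comes from Lemma 3.1 of that preprint, which overlooks stationary points that are not maximizers.

\section{Conclusion}

For bounded runs of the support based algorithm, analyticity alone guarantees that the iterates converge and that the error ratio has a limit. Outside the superlinear case the error has the asymptotic form (\ref{eq:asym}). Multiple eigenvalues, non-isolated solutions and unbounded multipliers are all allowed.

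One case is left open. We have not shown that the direction of the error converges when the convergence is superlinear and $\gamma$ is not a strict upper bound. It would also be of interest to find the best exponent $C_d$ in Theorem \ref{thm:length}.

\end{document}
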